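\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\sgn}{\operatorname{sign}}

\title{\LARGE\bf Estimating Sobol Indices of Monotone Tree Networks Whose Intermediate Nodes Are Not Measured}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network-based sensitivity analysis needs few observations, but it requires a measurement at every node. This paper determines conditions under which the intermediate measurements can be dropped. Consider a known tree with $N$ nodes, depth $L$, in-degree at most $k$, independent inputs, and an output in $[0,1]$. The node functions are unknown and monotone in each argument, and they may be discontinuous. From $m$ random input--output observations with bounded noise variance, a nearly linear-time algorithm recovers the output function with mean absolute error $O(N2^L(L/m)^{1/(k+2)})$. All first-order, closed, and total Sobol indices follow, with this error divided by the output variance. The cost is thus polynomial for fixed $k$ and logarithmic depth. The exponent is minimax optimal for the output function under Gaussian noise. At arbitrary depth, measuring $N/\log_2N$ intermediate nodes restores polynomial cost. For statistical query algorithms, we prove that the depth factor cannot be reduced to $\exp(L^{o(1)})$, even on a chain with exact outputs. Their cost at inverse-polynomial accuracy becomes exponential if the tree is unknown, the nodes are not monotone, or the inputs feed two branches.

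\textit{Note to Practitioners--}The flow diagram of a process is often known although the quantities passed between its stages are not recorded. Suppose that the inputs are independent, that each quantity feeds one later stage, and that each stage responds to each of its few arguments in a fixed direction. If the diagram is not too deep, records of the inputs and the final output then suffice to quantify the influence of the inputs, including their interactions. No designed experiment or model equation is needed. Long production lines need occasional intermediate sensors, and we give a rule for placing them. The guarantees are worst-case bounds, and no numerical study is reported.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ontrolling} the variability of a process requires knowing which inputs cause it. Sobol indices \cite{sobol} provide this information. The first-order index of an input depends on a univariate regression and is easily estimated from routine records \cite{gamboa}. Its total index, which includes all interactions, depends on a regression on all the other inputs. General estimators attain the parametric rate for such indices under smoothness assumptions that grow with the dimension \cite{daveiga}.

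Liu, Banerjee, and Choe \cite{liu} reduce the number of observations by using the directed acyclic graph (DAG) of the process. Their network polynomial chaos expansion (PCE) replaces one large regression by small regressions between nodes and their direct predecessors. They prove convergence in probability and report large savings in examples. The method draws on two resources that a black-box method lacks: the graph, and the value of every intermediate node in every observation. The graph can often be read from a drawing, whereas the values require sensors. This paper asks what the graph alone provides.

Statistical theory gives a partial answer. Smooth compositions can be estimated at rates governed by the in-degree \cite{hm,sh,kl}, but the estimators are global minimizers of nonconvex criteria. Efficient algorithms are known for particular node functions. Examples are probabilistic read-once formulas \cite{schapire}, nonoverlapping perceptron networks with chosen inputs \cite{hgm}, and random hierarchy models and deep quadratic Boolean functions \cite{ren}. The closest precursor that we know is Pinkse's estimator for nested weakly separable models \cite{pinkse}. It recovers hidden quantities by regressing the output on groups of inputs, and it is analyzed asymptotically for a fixed model with smooth monotone components.

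The main contribution of this paper is a polynomial-time guarantee for \emph{arbitrary} monotone node functions on a known tree of bounded in-degree and logarithmic depth, with independent inputs and a bounded output (Theorem~\ref{thm:main}). It needs no continuity, no lower bound on the effect of a node, and no knowledge of the input distributions. We know of no earlier guarantee of this generality. The theorem allows any set of sensors. Its bound is exponential only in the number of consecutive unmeasured nodes.

The second contribution is a barrier at large depth. Polynomially many observations determine a monotone tree of bounded in-degree at any depth, so the exponential factor might look like an artifact of the analysis. However, we construct monotone chains in which the stages conceal one another. No statistical query algorithm can estimate their total indices to accuracy $\varepsilon$ at cost $\exp(L^{o(1)})(n/\varepsilon)^{O(1)}$, where $n$ is the number of inputs and $L$ is the depth (Theorem~\ref{thm:depth}). In the same model, knowledge of the tree, monotonicity, and the tree shape are each indispensable (Theorem~\ref{thm:parity}).

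Several ideas are borrowed. Regression on a group of inputs is used in \cite{pinkse}, and learning from the inputs toward the output is the principle of \cite{ren}. Lemma~\ref{lem:couple} is related to the coarsening of monotone branching programs \cite{mz}. The lower bounds use the standard parity argument \cite{kearns}, the link between hardness and small low-order correlations \cite{dftww,fpv}, and the Fourier path expansion of the standard map \cite{rrw}.

Sec.~\ref{sec:background} collects the background. Sec.~\ref{sec:method} presents the estimator and proves all results. Sec.~\ref{sec:app} applies them to several classes of processes, and Sec.~\ref{sec:conclusion} lists what remains open.

\section{Technical Background}\label{sec:background}

This section fixes the notation for Sobol indices and recalls two tools used in the lower bounds.

\subsection{Hoeffding decomposition and Sobol indices}

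Let $\xi=(\xi_1,\ldots,\xi_n)$ have independent real coordinates, and let $y=y(\xi)$ be the output. All functions are measurable. Norms and inner products refer to the distribution of $\xi$. For $A\subseteq\{1,\ldots,n\}$, let $D_A(y)$ be the variance of the Hoeffding component of $y$ indexed by $A$. If $\xi'$ agrees with $\xi$ on $A$ and is redrawn independently elsewhere, then \cite{sobol}
\begin{equation}\label{eq:closed}
\begin{aligned}
C_A(y)&:=\Var\big(\E(y\mid\xi_A)\big)=\sum_{\emptyset\ne B\subseteq A}D_B(y)\\
&=\E\big(y(\xi)y(\xi')\big)-(\E y)^2 .
\end{aligned}
\end{equation}
The \emph{closed} index is $S_A=C_A(y)/\Var(y)$, with $0/0:=0$. The \emph{first-order} index of $\xi_i$ is $S_{\{i\}}$, and its \emph{total} index is $ST_i=1-S_{\{1,\ldots,n\}\setminus\{i\}}$.

\subsection{Statistical queries}

Let $Y$ be the observed output. A statistical query (SQ) algorithm \cite{kearns} adaptively chooses at most $Q$ functions $\psi(\xi,Y)$ with values in $[-1,1]$. For each one, it receives a number within $\tau$ of $\E\psi$. We call $Q/\tau^2$ its \emph{cost}. The algorithm has \emph{accuracy} $\varepsilon$ on a class of processes if, for every process in the class and every valid way of answering, its error is at most $\varepsilon$ with probability at least $2/3$. This model describes methods that use the data through averages, such as the normal equations of a PCE or the gradients of a loss.

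\subsection{Bessel functions}

For real $z$, the Bessel functions $J_j(z)$, $j\in\mathbb Z$, are real and satisfy \cite[Ch.~10]{nist}
\begin{gather}
e^{\mathrm iz\sin\varphi}=\sum_jJ_j(z)e^{\mathrm ij\varphi},\qquad \sum_jJ_j(z)^2=1,\label{eq:ja}\\
|J_j(z)|\le (|z|/2)^{|j|}/|j|!\,.\nonumber
\end{gather}
The last bound gives $|J_j(z)|\le2^{-|j|}$ for $|j|\ge e|z|$. Hence, for integers $R\ge e|z|$,
\begin{equation}\label{eq:tail}
\textstyle\sum_{|j|>R}J_j(z)^2\le4^{-R}.
\end{equation}
The function $J_0(z)$ is the average of $\cos(z\sin\varphi)$ over $\varphi$. It is at least $1-z^2/4$, equals $1-z^2/4+O(z^4)$ near zero, has modulus below one for $z\ne0$, and vanishes at infinity. Thus, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:j0}
c_0\min(z^2,1)\le1-J_0(z)^2\le z^2/2 .
\end{equation}

\section{Methodology}\label{sec:method}

We define the class of networks and explain why a fixed expansion cannot represent it. We then describe the estimator, prove its accuracy, and establish the lower bounds.

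\subsection{Monotone tree network}

Let $G$ be a directed tree with $N$ nodes whose edges point toward a single sink $o$. Its $n$ sources carry the inputs. Every other node $v$ carries
\[
x_v=f_v\big((x_w)_{w\in\pa(v)}\big),
\]
where $\pa(v)$ is the set of direct predecessors of $v$, $|\pa(v)|\le k$, and $f_v$ is defined on the product of their ranges. The output is $y=x_o$. The \emph{level} of a node is its distance to $o$, and the depth $L\ge1$ is the largest level. We write $\xi_v$ for the vector of inputs upstream of $v$, which is the input itself if $v$ is a source.

The network is \emph{monotone} if each $f_v$ is nondecreasing or nonincreasing in each argument. The direction may be unknown, but it must not depend on the other arguments.

A set $O$ of nodes is \emph{measured} exactly. It contains all sources and excludes the sink, which is observed through $Y$. The remaining nodes are \emph{hidden}. Let $h(v)$ be the number of hidden nodes strictly between $v$ and the first node downstream of $v$ that lies in $O\cup\{o\}$, with $h(o)=0$. Define
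\begin{equation}\label{eq:Lambda}
\Lambda=\sum_v2^{h(v)} .
\end{equation}
Then $N\le\Lambda\le N2^L$. For a complete binary tree with no intermediate sensor, $\Lambda\le n^2$.

\subsection{Na\"{\i}ve PCE}

Na\"{\i}ve PCE expands $y$ in a fixed basis of functions of $\xi$. Even a known balanced tree can require exponentially many of them. The function
\begin{equation}\label{eq:zeta}
\zeta(t)=t+\tfrac12\big(1+(-1)^t\big)
\end{equation}
is nondecreasing on the integers. For fair bits $\xi_i$ and weights $w_i\in\{1,2\}$, the output $\zeta(\sum_iw_i\xi_i)/(2n+1)$ is therefore computed by a monotone balanced binary tree. Up to affine terms, these $2^n$ outputs are orthogonal parities of norm $1/(4n+2)$. By Bessel's inequality, every linear space of dimension at most $2^{n-1}-n-1$ is at $L^2$ distance at least $1/(\sqrt2(4n+2))$ from one of them. An efficient method must adapt its representation to the data.

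\subsection{Forward table estimator}

The estimator works from the sources toward the sink. It replaces a hidden variable $x_v$ by an estimate of
\[
g_v(\xi_v)=\E(y\mid\xi_v),
\]
which is defined pointwise by integrating over the other inputs. Each node receives a \emph{code} $q_v\in\{0,\ldots,2M\}$. The vector $c_v=(q_w)_{w\in\pa(v)}$ is the \emph{cell} of $v$. A measured node is coded by its position among $M$ observed values $Z_1,\ldots,Z_M$ of $x_v$:
\begin{equation}\label{eq:cut}
q_v=\#\{j:Z_j<x_v\}+\#\{j:Z_j\le x_v\}.
\end{equation}
Every other node is coded by the rounded average of $Y$ over its cell. Codes can thus be computed in every observation, and $q_v$ is a function of $\xi_v$.

At a new input, the measured intermediate values are unavailable. Their codes are copied from an observation in the same cell, as in hot-deck imputation. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[ht]
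\caption{Forward Table Estimator}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G$; $O$; $m\ge4L\cdot3^{k+2}$ observations of $((x_v)_{v\in O},Y)$.
\ENSURE A surrogate $\hat y$ and estimates $\hat S_A$.
\STATE Set $m_0=\lfloor m/(4L)\rfloor$ and $M=\lfloor m_0^{1/(k+2)}/3\rfloor$. Form disjoint batches of size $m_0$: a cut batch, a frequency batch, and one regression batch and one donor batch for each level $0,\ldots,L-1$.
\STATE For $v\in O$, define $q_v$ by eq.~\eqref{eq:cut}, using the first $M$ observations of the cut batch.
\STATE Visit the nodes $v\notin O$ in order of decreasing level. For each cell $c$, average $Y$ over the observations with $c_v=c$ in the regression batch of that level (use $0$ if there are none). Let $F_v(c)/(2M)$ be the nearest point of $\{0,\frac1{2M},\ldots,1\}$. Set $q_v=F_v(c_v)$.
\STATE For each non-source $v\in O$, let $F_v(c)$ be the code $q_v$ of the first observation with $c_v=c$ in the donor batch of its level (use $0$ if there is none).
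\STATE Set $\hat q_v=q_v$ at the sources and $\hat q_v=F_v((\hat q_w)_{w\in\pa(v)})$ elsewhere. Set $\hat y=\hat q_o/(2M)$.
\STATE Let $\hat S_A$ be the closed index of $\hat y$ when the source codes are independent and have their empirical distributions in the frequency batch.
\end{algorithmic}
\end{algorithm}

Put $K=2M+1$, so that $K^{k+2}\le m_0$. Steps 1--5 take $O(Nm\log m)$ arithmetic operations. Step 6 uses the last expression in eq.~\eqref{eq:closed}. The pairs $(\hat q_w(\xi),\hat q_w(\xi'))$, $w\in\pa(v)$, are independent, so their $K\times K$ distributions can be propagated exactly through the tables. Each index takes $O(NK^{2k})=O(Nm^2)$ operations.

\subsection{Theoretical result: accuracy}

\begin{assumption}\label{ass}
The network is a monotone tree with independent inputs, $0\le y\le1$, and $\Var(y)>0$. The observations are independent and identically distributed, with $\E(Y\mid\xi)=y(\xi)$ and $\Var(Y\mid\xi)\le\sigma^2$.
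\end{assumption}

This assumption is in force throughout the subsection. The first lemma takes the place of a Lipschitz condition. It shows that errors measured on the scale of $g_v$ are not amplified, provided that the perturbed inputs keep their distribution.

\begin{lemma}\label{lem:couple}
Let $(\alpha_w,\alpha'_w)$, $w\in\pa(v)$, be independent pairs in which both members are distributed as $\xi_w$. Then
\[
\E\big|g_v((\alpha_w)_w)-g_v((\alpha'_w)_w)\big|\le\sum_{w}\E\big|g_w(\alpha_w)-g_w(\alpha'_w)\big|.
\]
\end{lemma}

\begin{proof}
Compose the node functions along the path from $w$ to $o$. This shows that $y$ depends on $\xi_w$ through a monotone function of $x_w$, whose direction does not depend on the other inputs. Hence, for two values $a,a'$ of $\xi_w$, the difference $g_v(a,b)-g_v(a',b)$ does not change sign as the remaining blocks $b$ vary. If $b$ has its original distribution, then
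\[
\E_b|g_v(a,b)-g_v(a',b)|=|g_w(a)-g_w(a')|.
\]
Now replace the blocks $\alpha_w$ by $\alpha'_w$ one at a time. At each replacement, the other blocks have their original joint distribution and are independent of $(\alpha_w,\alpha_w')$. The triangle inequality completes the proof.
\end{proof}

Given the data, draw a fresh $\xi_v$, and draw $\xi'_v$ independently from the conditional distribution of $\xi_v$ given its code $q_v$. Define
\[
r_v=\E|g_v(\xi_v)-g_v(\xi'_v)|,\qquad e_v=\E\Big|g_v-\frac{q_v}{2M}\Big|,
\]
where the expectations include the data. Also define
\[
\eta=\frac2M+2\sqrt{\frac{(1+2\sigma^2)K^k}{m_0}} .
\]

\begin{lemma}\label{lem:codes}
If $v\in O$, then $r_v\le\eta$. If $v\notin O$, then
\[
e_v\le\sum_{w\in\pa(v)}r_w+\frac\eta2,\qquad r_v\le2\sum_{w\in\pa(v)}r_w+\eta .
\]
\end{lemma}

\begin{proof}
Let $v\in O$. By symmetry, suppose that $y$ is nondecreasing in $x_v$. Fix $t\in[0,1]$ and let $U=\{g_v>t\}$. Every point of $U$ has a strictly larger $x_v$ than every point outside $U$. Suppose that $\xi_v\in U$ and $\xi_v'\notin U$. Their codes agree, so no $Z_j$ lies in $[x_v(\xi'_v),x_v(\xi_v)]$. Consider the $M+1$ points formed by $\xi_v$ and the cut observations. Among those that lie in $U$, the point $\xi_v$ is then the unique minimizer of $x_v$. By exchangeability, this has probability at most $1/(M+1)$. Doubling for the reverse case and integrating over $t$ gives $r_v\le2/(M+1)$.

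Let $v\notin O$. Conditionally on $c_v$, the blocks $\xi_w$ are independent, and each is distributed as $\xi_w$ given $q_w$. Jensen's inequality and Lemma~\ref{lem:couple} therefore give
\begin{equation}\label{eq:bias}
\E|g_v-\E(g_v\mid c_v)|\le\sum_{w\in\pa(v)}r_w .
\end{equation}
Since $c_v$ is a function of $\xi_v$, we have $\E(g_v\mid c_v)=\E(Y\mid c_v)$.

The regression batch at the level of $v$ is independent of the data that define $c_v$. Consider a cell of probability $p>0$ that receives $B$ observations. Given $B$, its average, clipped to $[0,1]$, has mean squared error at most $(\sigma^2+\frac14)/B$ if $B\ge1$, and at most $1$ if $B=0$. Both bounds are at most $(1+2\sigma^2)/(B+1)$. As $B$ is binomial, $\E(B+1)^{-1}\le1/(m_0p)$. The mean absolute error over all cells is thus at most
\[
\sum_{\text{cells}}p\sqrt{\frac{1+2\sigma^2}{m_0p}}\le\sqrt{\frac{(1+2\sigma^2)K^k}{m_0}} .
\]
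Rounding adds at most $1/(4M)$. Together with eq.~\eqref{eq:bias}, this bounds $e_v$. Finally, $r_v\le2e_v$ because $\xi_v$ and $\xi_v'$ have the same code.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every measured set $O$ and every $m\ge4L\cdot3^{k+2}$, Algorithm~\ref{alg} satisfies
\[
\E\|\hat y-y\|_1\le\varepsilon_m,\qquad \E\max_A|\hat S_A-S_A|\le\frac{\varepsilon_m}{\Var(y)},
\]
where, for an absolute constant $C$,
\[
\varepsilon_m=C(1+\sigma)\,\Lambda\,(L/m)^{1/(k+2)} .
\]
The maximum is over all $2^n$ sets, so it covers all first-order and total indices.
\end{theorem}

\begin{proof}
\emph{Step 1: a coupling.} Condition on the cut and regression batches, which fixes all the functions $q_v$. Extend each donor batch to an infinite independent sequence. For a fresh $\xi$, define $\tilde\xi_v$ recursively. At a source, let $\tilde\xi_v=\xi_v$. At any other node, first form $\xi_v^*=(\tilde\xi_w)_{w\in\pa(v)}$. If $v\notin O$, let $\tilde\xi_v=\xi_v^*$. If $v\in O$, find the first donor at the level of $v$ whose cell is $c_v(\xi_v^*)$, and let $\tilde\xi_v$ be its vector of inputs upstream of $v$.

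We claim by induction that $\tilde\xi_v$ is distributed as $\xi_v$. We also claim that it uses only coordinates upstream of $v$, taken from $\xi$ and from donor batches whose level is at least that of $v$. Distinct predecessors of $v$ have disjoint sets of coordinates. Hence the pairs $(\xi_w,\tilde\xi_w)$ are independent, and $\xi_v^*$ is distributed as $\xi_v$. Moreover, $\xi_v^*$ is independent of the donor batch at the level of $v$. For $v\in O$, the donor therefore exists almost surely and is an independent draw from the cell of $\xi_v^*$. This proves both claims.

Let $d_v=\E|g_v(\xi_v)-g_v(\tilde\xi_v)|$, now averaging over all the data. It is zero at the sources. Apply Lemma~\ref{lem:couple} to $(\xi_v,\xi_v^*)$ and, if $v\in O$, also to $(\xi_v^*,\tilde\xi_v)$. This gives
\[
d_v\le\sum_{w\in\pa(v)}d_w+\mathbf 1\{v\in O\}\sum_{w\in\pa(v)}r_w .
\]

\emph{Step 2: the surrogate.} At a given node, the required donor lies beyond the first $m_0$ with probability $\sum_{\text{cells}}p(1-p)^{m_0}\le K^k/m_0\le\eta/2$. If this happens at no node, then induction gives $\hat q_v(\xi_v)=q_v(\tilde\xi_v)$ for all $v$. Since $g_o=y$ and $\tilde\xi_o$ is distributed as $\xi$,
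\begin{align*}
\E\|\hat y-y\|_1&\le d_o+e_o+N\eta/2\\
&\le\sum_{v\in O\cup\{o\}}\ \sum_{w\in\pa(v)}r_w+(N+1)\eta/2 .
\end{align*}
Expand the double sum by Lemma~\ref{lem:codes}, stopping at measured nodes. Each node $u\ne o$ contributes $\eta$ exactly once, multiplied by $2^{h(u)}$. Hence $\E\|\hat y-y\|_1\le2\Lambda\eta$.

\emph{Step 3: the indices.} Let $e=\|\hat y-y\|_1$. The difference $C_A(\hat y)-C_A(y)$ is the covariance of $\E(\hat y-y\mid\xi_A)$ with a function valued in $[0,2]$. Its modulus is therefore at most $2e$.

Let $t$ be the sum, over the sources, of the total variation distances between the true and empirical code distributions. Then $\E t\le\frac n2\sqrt{K/m_0}\le n\eta/4$. Each term in the last expression of eq.~\eqref{eq:closed} is the mean of a $[0,1]$-valued function of at most two copies of each code. Using the empirical distributions changes each term by at most $2t$.

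Thus the estimated numerator $\hat C_A$ and denominator $\hat C$ both have error at most $2e+4t$, simultaneously for all $A$. As $\hat S_A\hat C=\hat C_A$ and $0\le\hat S_A\le1$,
\begin{align*}
\Var(y)|\hat S_A-S_A|&\le|\Var(y)-\hat C|+|\hat C_A-C_A(y)|\\
&\le4e+8t .
\end{align*}
The right side has mean at most $10\Lambda\eta$. Finally, $M\ge m_0^{1/(k+2)}/6$ and $m_0\ge m/(8L)$ give $\eta\le(28+6\sigma)(L/m)^{1/(k+2)}$.
\end{proof}

For fixed $k$ and $\sigma$, accuracy $\varepsilon$ in every index therefore needs a number of observations, and a time per index, polynomial in $\Lambda/(\varepsilon\Var(y))$. For the surrogate, the exponent of $m$ cannot be improved.

\begin{theorem}\label{thm:rate}
Fix a tree with maximum in-degree $k$ and no intermediate sensor. Let the inputs be uniform on $[0,1]$ and the noise be Gaussian with variance $\sigma^2>0$. Every estimator has $\E\|\hat y-y\|_1\ge c\,m^{-1/(k+2)}$ on some network satisfying Assumption~\ref{ass}, where $c>0$ depends only on $k$ and $\sigma$.
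\end{theorem}

\begin{proof}
Take a node of in-degree $k$, and let every other non-source node copy one argument. In this way $y$ can be any nondecreasing function of $k$ inputs $u_1,\ldots,u_k$. Divide $[0,1]^k$ into cubes of side $1/J$, where $J=\lceil m^{1/(k+2)}\rceil$. On each cube $I$, let
\[
y=\frac14+\frac1{2k}\Big(\sum_iu_i\pm\operatorname{dist}(u,\partial I)\Big),
\]
with one free sign per cube. These functions are nondecreasing and take values in $[0,1]$. Changing one sign changes $y$, on that cube only, by a constant multiple of $J^{-k-1}$ in $L^1$. The two distributions of the data have Kullback--Leibler divergence at most $mJ^{-k-2}/(8\sigma^2)\le1/(8\sigma^2)$. Every test of that sign therefore has error probabilities summing to at least $\frac12e^{-1/(8\sigma^2)}$. Summing over the $J^k$ cubes, as in Assouad's lemma \cite[Ch.~2]{tsybakov}, gives a risk of order $1/J$.
\end{proof}

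\subsection{Theoretical result: limits}

In this subsection no intermediate node is measured, the input distribution is known, and the output is exact, so that $Y=y$. Algorithm~\ref{alg} then has an SQ version. Each table entry needs the single query $\E(Y\mathbf 1\{c_v=c\})$, and the square root in $\eta$ is replaced by $K^k\tau$. For fixed $k$, its cost is again polynomial in $\Lambda/(\varepsilon\Var(y))$.

All the hard processes have a common form. The inputs are independent, bounded, nonnegative integers, and $\xi_1$ is uniform on two values. Let $s=\sum_i\xi_i$ have largest value $s_{\max}$, and put $W=\Var(s)+\frac14$. For a function $\chi(\xi)\in\{-1,1\}$, define
\begin{equation}\label{eq:form}
y_\chi=\frac{s+(1+\chi)/2}{s_{\max}+1}.
\end{equation}
Let $I(\chi)$ be the probability that switching $\xi_1$ changes $\chi$.

\begin{lemma}\label{lem:sq}
Let $\chi_0,\chi_1$ be random sign functions with $I(\chi_0)=0$ and $\E I(\chi_1)\ge\frac12$. Suppose that, for some $\beta\le10^{-6}/W$,
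\begin{equation}\label{eq:beta}
\E\langle\psi,\chi_i\rangle^2\le\beta\|\psi\|_2^2\quad\text{for all }\psi\text{ and }i=0,1 .
\end{equation}
Consider the possible outputs $y_{\chi_0},y_{\chi_1}$ whose variance is at least $\Var(s)/(s_{\max}+1)^2$. Every SQ algorithm that estimates $ST_1$ with accuracy $1/(64W)$ on these outputs has cost at least $1/(36\beta)$.
\end{lemma}

\begin{proof}
Direct expansion gives
\[
ST_1=\frac{\Var(\xi_1)+\langle\xi_1-\E\xi_1,\chi\rangle+I(\chi)/4}{W+\langle s-\E s,\chi\rangle-\langle1,\chi\rangle^2/4}.
\]
Call $\chi$ typical if the three inner products have modulus at most $1/200$. By eq.~\eqref{eq:beta} and Chebyshev's inequality, this fails with probability at most $200^2\cdot4W\beta\le1/6$. A typical $\chi$ satisfies the variance condition. Since $0\le ST_1\le1$, it also satisfies
\[
|W\cdot ST_1-\Var(\xi_1)-I(\chi)/4|\le3/200 .
\]
Also, $I(\chi_1)\ge1/4$ with probability at least $1/3$. Condition $\chi_0$ on being typical, and condition $\chi_1$ on being typical with $I(\chi_1)\ge1/4$. Both events have probability at least $1/6$, so eq.~\eqref{eq:beta} now holds with $6\beta$. The values of $ST_1$ in the two ensembles are separated by at least $(1/16-6/200)/W$, which exceeds twice the accuracy.

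Any query can be written as $\psi(\xi,y_\chi)=\psi_0(\xi)+\psi_1(\xi)\chi(\xi)$ with $|\psi_1|\le1$. Run the algorithm with the answers $\E\psi_0$, which do not depend on $\chi$. For one of the two ensembles, the result lies on the wrong side of the midpoint of the gap with probability at least $1/2$. In that ensemble, these answers are all valid except with probability at most $6\beta Q/\tau^2$. Thus $1/2-6\beta Q/\tau^2\le1/3$.
\end{proof}

\begin{theorem}\label{thm:parity}
Let $n$ be sufficiently large. Consider networks with $n$ fair bits as inputs, in-degree at most two, depth $O(\log n)$, $0\le y\le1$, and $\Var(y)\ge1/(16n)$. Estimating $ST_1$ with accuracy $1/(16(n+1))$ has SQ cost at least $2^n/72$ in each of the following classes:
\begin{enumerate}
\item monotone trees whose graph is unknown;
\item a known tree whose nodes need not be monotone;
\item a known DAG with monotone nodes, in which each input has two successors and every other node has at most one.
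\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi=(-1)^{\sum_{i\in A}\xi_i}$, where $A$ is uniform among the sets that omit $1$ (for $\chi_0$) or contain $1$ (for $\chi_1$). By orthogonality, Lemma~\ref{lem:sq} applies with $\beta=2^{1-n}$ and $W=(n+1)/4$. By eq.~\eqref{eq:zeta},
\[
(n+1)y_\chi=\zeta\Big(\sum_{i\in A}\xi_i\Big)+\sum_{i\notin A}\xi_i .
\]
In the first class, compute the two sums by balanced trees on $A$ and its complement. In the third, use two fixed balanced trees on all inputs, with weights in $\{0,1\}$. In the second, use one fixed balanced tree in which each node stores its partial sum as an integer part and its partial parity as a fractional part.
\end{proof}

The depth barrier needs a different idea, because the tree is known and every node is monotone. We first construct a composition of random increasing maps whose final sign is almost uncorrelated with every small set of stages. Each map adds a ripple to its argument. The ripples grow slowly along the chain and then shrink again, so the stages near either end have almost no effect. In between, the frequencies are chosen so that a few ripples cannot resonate with one another.

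\begin{lemma}\label{lem:chain}
For every integer $d\ge1$ there is $b$ with the following property. For every sufficiently large integer $\kappa$, there are $\ell\le\kappa^b$ and $\omega_1,\ldots,\omega_\ell>0$ with $\sum_t1/\omega_t\le1/4$ such that, if $\theta_1,\ldots,\theta_\ell$ are independent and uniform on $[0,2\pi)$ and
\begin{equation}\label{eq:ripple}
a_0=0,\qquad a_t=a_{t-1}+\frac{\sin(\omega_ta_{t-1}+\theta_t)}{\omega_t},
\end{equation}
then $H(\theta)=\sgn(a_\ell)$, with $\sgn(0):=1$, has mean zero and
\[
\sum_{1\le|A|\le d}D_A(H)\le e^{-\kappa/5}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the frequencies.} Put $R=6\cdot25^d\kappa$ and $T_1=0$. For $r=1,\ldots,d$, define
\[
\delta_r=\frac1{8d\,(2R(T_r+1))^r},\qquad T_{r+1}=T_r+\Big\lceil\frac{32\kappa}{c_0\delta_r^2}\Big\rceil .
\]
Let $T=T_{d+1}$, $t_0=(3\kappa+1)T$, and $\ell=2t_0$. For fixed $d$, these numbers are polynomially bounded in $\kappa$. Set $\lambda_t=16T\cdot2^{|t-t_0|/T}$, so that $\sum_t1/\lambda_t\le1/4$.

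Choose $\omega_t\in[\lambda_t,2\lambda_t]$ for $t=1,2,\ldots,\ell$ in turn, subject to
\begin{equation}\label{eq:nonres}
|j_1\omega_{t_1}+\cdots+j_r\omega_{t_r}|\ge2\delta_r\lambda_t
\end{equation}
whenever $1\le r\le d$, $t=t_1>\cdots>t_r\ge\max(1,t-T_r)$, and the $j_i$ are integers with $0<|j_i|\le R$. For each $r$ there are at most $(2R(T_r+1))^r$ conditions. Each excludes an interval of length at most $4\delta_r\lambda_t$. The total excluded length is at most $\lambda_t/2$, so a choice exists. We also have
\begin{equation}\label{eq:window}
\lambda_t/2\le\omega_u\le4\lambda_t\quad\text{if }|u-t|\le T .
\end{equation}

\emph{Step 2: the spectrum as a random walk.} By eq.~\eqref{eq:ja},
\[
e^{\mathrm i\nu a_t}=\sum_jJ_j(\nu/\omega_t)\,e^{\mathrm ij\theta_t}\,e^{\mathrm i(\nu+j\omega_t)a_{t-1}} .
\]
Consider a walk that starts in state $\nu$ and runs through the times $\ell,\ell-1,\ldots,1$. At time $t$ and in state $\nu'$, it draws $j$ with probability $J_j(\nu'/\omega_t)^2$ and moves to $\nu'+j\omega_t$. Call a draw $j\ne0$ a \emph{jump}. Iterating the display shows that the squared Fourier coefficients of $e^{\mathrm i\nu a_\ell}$, as a function of $\theta$, are the probabilities of the paths of this walk. Let $P$ project onto the Hoeffding components of orders $1$ to $d$. Then
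\begin{equation}\label{eq:walk}
\|Pe^{\mathrm i\nu a_\ell}\|_2^2=\Pr(1\le\text{number of jumps}\le d).
\end{equation}

\emph{Step 3: one jump forces $d$ more.} Let $0<\nu\le e^\kappa$. Fix $t$, and let $E_t$ be the event that the first jump occurs at time $t$ and that there are at most $d$ jumps. We will use the following consequence of eqs.~\eqref{eq:j0} and \eqref{eq:window}.
\begin{itemize}
\item[($*$)] A walk in a state of modulus at least $\delta_r\lambda_t$ stays there for $T_{r+1}-T_r$ given consecutive times in $[t-T,t+T]$ with probability at most $e^{-2\kappa}$.
\end{itemize}

If $t\le T$ or $t>\ell-T$, then $\nu/\omega_t\le(e/8)^\kappa\le e^{-\kappa}$. By eq.~\eqref{eq:j0}, $\Pr(E_t)\le e^{-2\kappa}$.

Next, let $T<t\le\ell-T$ and $\nu>\delta_d\lambda_t$. On $E_t$, the walk stays at $\nu$ at the times $t+T,\ldots,t+1$. By ($*$), $\Pr(E_t)\le e^{-2\kappa}$.

Finally, let $T<t\le\ell-T$ and $\nu\le\delta_d\lambda_t$. Put $B_r=25^r\kappa$. Call a draw $j$ at a time in $[t-T,t]$ \emph{oversized} if exactly $r<d$ jumps precede it, the current state has modulus at most $B_r\lambda_t$, and $|j|>6B_r$. For such a state, the argument of the Bessel function has modulus at most $2B_r$. By eq.~\eqref{eq:tail}, some draw is oversized with probability at most $(T+1)e^{-2\kappa}$.

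Suppose that the first jump occurs at $t$ and that no draw is oversized. Since $B_r+4\cdot6B_r=B_{r+1}$, induction shows that the state after $r\le d$ jumps in this window has modulus at most $B_r\lambda_t$. All these jumps have $|j|\le R$. If the $r$th jump occurs at a time at least $t-T_r$, then eq.~\eqref{eq:nonres} shows that the new state has modulus at least $2\delta_r\lambda_t-\nu\ge\delta_r\lambda_t$. By ($*$) and the Markov property, the next jump then occurs at a time at least $t-T_{r+1}\ge1$, outside an event of probability $e^{-2\kappa}$. Applying this for $r=1,\ldots,d$ produces $d+1$ jumps. Thus $\Pr(E_t)\le(T+1+d)e^{-2\kappa}$.

Summing over $t$ in eq.~\eqref{eq:walk} gives, for large $\kappa$,
\begin{equation}\label{eq:small}
\|Pe^{\mathrm i\nu a_\ell}\|_2\le e^{-\kappa/2}\qquad(0<\nu\le e^\kappa).
\end{equation}

\emph{Step 4: the sign.} The phases $\omega_ta_{t-1}+\theta_t$ are independent and uniform modulo $2\pi$. Hence $a_\ell$ is a sum of independent, symmetric, continuous variables, and $\E H=0$. Below, $C'$ denotes absolute constants. The sine of a uniform phase falls in an interval of length $x$ with probability at most $C'\sqrt x$. Conditioning on all summands except the one at $t_0$, where $\omega_{t_0}\le32T$, gives
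\[
\Pr(|a_\ell|\le e^{-\kappa/2})\le C'\sqrt T\,e^{-\kappa/4}.
\]
By the Dirichlet integral,
\[
H=\frac2\pi\int_0^{e^\kappa}\frac{\sin(\nu a_\ell)}{\nu}\,d\nu+\Delta,\quad|\Delta|\le C'\min\Big(1,\frac{e^{-\kappa}}{|a_\ell|}\Big).
\]
It follows that $\|\Delta\|_2\le C'T^{1/4}e^{-\kappa/8}$. Use $|\sin(\nu a_\ell)|\le\nu$ for $\nu\le e^{-\kappa}$, and eq.~\eqref{eq:small} for larger $\nu$. For large $\kappa$, we obtain
\[
\|PH\|_2\le e^{-\kappa}+2\kappa e^{-\kappa/2}+\|\Delta\|_2\le e^{-\kappa/10}.\qedhere
\]
\end{proof}

A \emph{chain} is a tree in which the first stage combines two inputs, and each later stage combines the preceding stage with one new input. Its depth is $n-1$.

\begin{theorem}\label{thm:depth}
For every $p>0$ there is $b'$ with the following property. For every sufficiently small $\varepsilon$, there is a chain with $n\le(\ln(1/\varepsilon))^{b'}$ independent inputs, each uniform on a finite set, on which estimating $ST_1$ with accuracy $\varepsilon$ has SQ cost at least $\varepsilon^{-p}$. This holds although the graph is known, every node function is nondecreasing, the output is exact, $0\le y\le1$, and $\Var(y)\ge1/(16n)$.

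Consequently, no SQ algorithm has cost $\exp(L^{o(1)})(n/\varepsilon)^{O(1)}$ on all such chains.
\end{theorem}

\begin{proof}
Let $d=\lceil3p\rceil+3$, $\mu=\lfloor\varepsilon^{-1/3}\rfloor$, and $\kappa=\lceil5d\ln\mu\rceil$. Take $\ell$, $\omega_t$, and $H$ from Lemma~\ref{lem:chain}, and let $n=\ell+1$. Then $n\le(\ln(1/\varepsilon))^{b+1}$ for small $\varepsilon$. Let $\xi_1$ be uniform on $\{0,\mu\}$, and let the other inputs be uniform on $\{0,\ldots,2\mu-1\}$. Write $s_t=\xi_1+\cdots+\xi_{t+1}$.

Put $\mu_0=\mu$ and $\mu_1=2\mu$. For $i\in\{0,1\}$, the residues $U_t=s_t\bmod\mu_i$, $1\le t\le\ell$, are independent and uniform. Draw independent uniform phases $\Theta_t(u)$ for all $t$ and all residues $u$, and define
\[
\chi_i(\xi)=H\big(\Theta_1(U_1),\ldots,\Theta_\ell(U_\ell)\big).
\]
The phases are drawn once and form part of the unknown node functions.

\emph{The process is a monotone chain.} Let $x_0=\xi_1$, and let stage $t$ carry $x_t=s_t+a_t$, where $a_t$ follows eq.~\eqref{eq:ripple} with $\theta_t=\Theta_t(U_t)$. Since $|a_{t-1}|\le1/4$, the number $x_{t-1}$ determines $s_{t-1}$ and $a_{t-1}$. Hence $x_t$ is a function of $(x_{t-1},\xi_{t+1})$. Increase one of these two arguments. If $s_t$ increases, then $x_t$ increases by at least $1/2$. Otherwise the phase is unchanged and $a_{t-1}$ increases, and the map in eq.~\eqref{eq:ripple} has a nonnegative derivative. Thus each stage is nondecreasing. Finally, $y_{\chi_i}$ in eq.~\eqref{eq:form} is a nondecreasing function of $x_\ell$, which we absorb into the last stage.

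\emph{Lemma~\ref{lem:sq} applies.} Switching $\xi_1$ changes no residue when $i=0$, and it changes every residue when $i=1$. In the latter case the two values of $\chi_1$ are independent fair signs. Hence $I(\chi_0)=0$ and $\E I(\chi_1)=1/2$.

For two input vectors with residues $U$ and $U'$, the phases coincide where the residues agree and are independent elsewhere. By eq.~\eqref{eq:closed},
\[
\E_\Theta\,\chi_i(\xi)\chi_i(\xi')=\sum_{A\ne\emptyset}D_A(H)\,\mathbf 1\{U_A=U_A'\}.
\]
Multiply by $\psi(\xi)\psi(\xi')$ and average over independent $\xi$ and $\xi'$. This gives
\begin{align*}
\E\langle\psi,\chi_i\rangle^2&=\sum_{A\ne\emptyset}D_A(H)\,\mu_i^{-|A|}\,\|\E(\psi\mid U_A)\|_2^2\\
&\le(e^{-\kappa/5}+\mu^{-d})\|\psi\|_2^2\le2\mu^{-d}\|\psi\|_2^2 .
\end{align*}
We have $n\mu^2/4\le\Var(s)\le W\le n\mu^2$ and $s_{\max}+1\le2n\mu$. Thus the outputs considered in Lemma~\ref{lem:sq} have variance at least $1/(16n)$. For small $\varepsilon$, we also have $2\mu^{-d}W\le10^{-6}$ and $\varepsilon\le\mu^{-3}\le1/(64W)$. The cost is therefore at least $\mu^d/72\ge\varepsilon^{-p}$.

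On these chains, $\exp(L^{o(1)})$ and every fixed power of $n$ are $\varepsilon^{-o(1)}$. Since $p$ is arbitrary, the last assertion follows.
\end{proof}

This barrier is not a shortage of information. In Step 2 of the proof of Theorem~\ref{thm:main}, regard all intermediate nodes as measured, fix $M$, and let $m_0\to\infty$. On average over the cut points, every monotone tree is then within $O(N/M)$ in $L^1$ of a network of tables. Given the cut points at the sources, there are at most $K^{NK^k}$ such networks. For fixed $k$ and $Y\in[0,1]$, Hoeffding's inequality shows that exhaustive least squares over them needs only polynomially many input--output observations, at any depth.

\section{Applications}\label{sec:app}

The following consequences of Theorem~\ref{thm:main} are analytical. Assumption~\ref{ass} is understood in each case.

\subsection{Welding process}

In the welding model of \cite{liu}, with the notation used there,
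\begin{align*}
E&=\rho V\big(C_p(T_f-T_i)+H\big),\\
V&=L\big(0.75lh+gt+0.5(l-9)(t-e)\big).
\end{align*}
Restrict the inputs to a bounded box of positive values on which $T_f\ge T_i$, $t\ge e$, and $9-2g\le l\le9$, and rescale $E$ to $[0,1]$. The restriction is needed because the effect of $e$ changes direction at $l=9$. On such a box the process is a monotone tree with $k=6$. If the weld volume $V$ is never measured, then $\Lambda=19$, and all indices are estimated with error $O(m^{-1/8})$. For a general monotone function of eleven inputs observed with Gaussian noise, Theorem~\ref{thm:rate} limits the surrogate to the rate $m^{-1/13}$.

\subsection{Sensor placement in long processes}

Take a monotone tree of any depth and an integer $r\ge1$. Group the intermediate nodes by their level modulo $r$, and measure the smallest group. This uses at most $N/r$ sensors and gives $h(v)\le r-1$, so that $\Lambda\le N2^{r-1}$. With $r=\lceil\log_2N\rceil$, at most $N/\log_2N$ intermediate sensors give $\Lambda\le N^2$. The cost is then polynomial for fixed $k$. Only the order of the readings enters eq.~\eqref{eq:cut}, so a strictly monotone miscalibration of a sensor does no harm.

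\subsection{Additive stages with many arguments}

Suppose that a known tree with $N$ nodes and depth $D$ has stages
\[
x_v=\phi_v\Big(\sum_{w\in\pa(v)}\phi_{vw}(x_w)\Big),
\]
with unknown monotone functions $\phi_v,\phi_{vw}$ and no bound on the in-degree. This covers the monotone case of the nested additive models of \cite{hm}, when each input appears once. It also covers tree-shaped neural networks with arbitrary weights and monotone activations.

Let $n_v$ count the inputs upstream of $v$. By Kraft's inequality, each sum can be arranged as a binary tree in which $w$ has depth at most $1+\log_2(n_v/n_w)$. These logarithms telescope along each path. The resulting monotone tree has $k\le2$, at most $2N$ nodes, and depth at most $D+\log_2n$. With no intermediate sensor, Theorem~\ref{thm:main} gives
\[
\varepsilon_m=O\Big((1+\sigma)\,Nn2^D\big((D+\log_2n)/m\big)^{1/4}\Big).
\]
For $D=O(\log n)$, these models are therefore learned in polynomial time under every product distribution, whatever their in-degree.

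\section{Conclusion}\label{sec:conclusion}

For a monotone tree with independent inputs, bounded output, bounded in-degree, and logarithmic depth, the graph alone permits efficient estimation of all Sobol indices from random input--output records. For deeper trees, a sensor on one level in every $\lceil\log_2N\rceil$ suffices. In the SQ model, neither the knowledge of the graph, nor monotonicity, nor the tree shape, nor a restriction on depth can simply be removed.

Three questions remain open. First, the upper bound is exponential in the hidden depth, whereas the lower bound excludes only factors of the form $\exp(L^{o(1)})$. Second, the rate $m^{-1/(k+2)}$ is shown to be optimal for the surrogate, and the indices may admit a faster rate. Third, Lemma~\ref{lem:couple} relies on independence, so dependent inputs will require another argument.

\begin{thebibliography}{99}
\bibitem{sobol} I.~M. Sobol', ``Sensitivity estimates for nonlinear mathematical models,'' \emph{Math. Model. Comput. Exp.}, vol.~1, 1993.
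\bibitem{gamboa} F.~Gamboa, P.~Gremaud, T.~Klein, and A.~Lagnoux, ``Global sensitivity analysis: A novel generation of mighty estimators based on rank statistics,'' \emph{Bernoulli}, vol.~28, 2022.
\bibitem{daveiga} S.~Da~Veiga, F.~Gamboa, T.~Klein, A.~Lagnoux, and C.~Prieur, ``Efficient estimation of Sobol' indices of any order from a single input/output sample,'' arXiv:2303.17832.
\bibitem{liu} Z.~Liu, A.~G. Banerjee, and Y.~Choe, ``Identifying the influential inputs for network output variance using sparse polynomial chaos expansion,'' arXiv:1907.04266, 2019.
\bibitem{hm} J.~L. Horowitz and E.~Mammen, ``Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions,'' \emph{Ann. Statist.}, vol.~35, 2007.
\bibitem{sh} J.~Schmidt-Hieber, ``Nonparametric regression using deep neural networks with ReLU activation function,'' \emph{Ann. Statist.}, vol.~48, 2020.
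\bibitem{kl} M.~Kohler and S.~Langer, ``On the rate of convergence of fully connected deep neural network regression estimates,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{schapire} R.~E. Schapire, ``Learning probabilistic read-once formulas on product distributions,'' \emph{Mach. Learn.}, vol.~14, 1994.
\bibitem{hgm} T.~R. Hancock, M.~Golea, and M.~Marchand, ``Learning nonoverlapping perceptron networks from examples and membership queries,'' \emph{Mach. Learn.}, vol.~16, 1994.
\bibitem{ren} Y.~Ren, Y.~Dandi, F.~Krzakala, and J.~D. Lee, ``Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining,'' arXiv:2601.19756, 2026.
\bibitem{pinkse} J.~Pinkse, ``Nonparametric regression estimation using weak separability,'' working paper, Univ. of British Columbia, 2001.
\bibitem{mz} R.~Meka and D.~Zuckerman, ``Pseudorandom generators for polynomial threshold functions,'' \emph{SIAM J. Comput.}, vol.~42, 2013.
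\bibitem{kearns} M.~Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{dftww} D.~Dachman-Soled, V.~Feldman, L.-Y. Tan, A.~Wan, and K.~Wimmer, ``Approximate resilience, monotonicity, and the complexity of agnostic learning,'' in \emph{Proc. ACM-SIAM SODA}, 2015.
\bibitem{fpv} V.~Feldman, W.~Perkins, and S.~Vempala, ``On the complexity of random satisfiability problems with planted solutions,'' \emph{SIAM J. Comput.}, vol.~47, 2018.
\bibitem{rrw} A.~B. Rechester, M.~N. Rosenbluth, and R.~B. White, ``Fourier-space paths applied to the calculation of diffusion for the Chirikov--Taylor model,'' \emph{Phys. Rev. A}, vol.~23, 1981.
\bibitem{nist} F.~W.~J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.
\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
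\end{thebibliography}

\end{document}
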